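# Worst-Case Probability of a Correct $L_1$ Norm Solution to Overdetermined Linear Equations with Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that randomly located elements of $b$ in the system $Ax\approx b$ contain errors of arbitrary size and sign. A blind method solves $n$ independent equations chosen without looking at the data. We ask whether $L_1$ norm minimization can do worse than this when the $(m\times n)$ matrix $A$ is unfavorable. It can, but not to first order. If each element is in error independently with a sufficiently small probability $p$, then for every $A$, with probability at least $\exp(-pn(1+O(p^{1/9})))$, the correct solution minimizes the $L_1$ norm for all values of the errors. The leading constant is best possible, and is half of that previously available for large $pn$. It follows that the worst-case probability for $k$ errors is $\exp(-(1+o(1))nk/m)$ as $(n+k)/m\to0$. On the other hand, for every fixed $p\in(0,1)$ there are matrices for which the probability is smaller than the blind value $(1-p)^n$ by an arbitrarily large factor.

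**Keywords:** overdetermined linear systems, outliers, 1-norm, null space property, Borsuk–Ulam theorem, centrally symmetric polytopes

## 1. Introduction

Minimization of the $L_1$ norm corrects many large errors when the matrix of the problem is random [4, 14]. In applications the matrix is usually dictated by the model, and it is the location of the errors that is random. We consider the system

$$Ax\approx b,\qquad b=Ax_c+d, \tag{1}$$

where $A$ is a given $(m\times n)$ matrix, $x_c$ is the correct solution, and $d$ is the error. With $x=x_c+w$, the $L_1$ problem is

$$\min_w\|Aw-d\|_1. \tag{2}$$

We call a set $S$ of rows *correctable* if $w=0$ solves (2) for every $d$ supported on $S$. Uniqueness of the solution is discussed in §2.1.

Rosen, Park, Glick and Zhang [14] view (2) as a way of selecting a basis of $n$ rows, which gives $x_c$ if those rows are free of errors. They ask how many measurements are needed for this to happen with a prescribed probability when there are $k$ errors. For random matrices with $n\le40$, they find empirically that $m-n\ge22+2k$ gives probability $0.995$.

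Their point of view suggests a comparison. A basis chosen blindly avoids $k$ randomly located errors with probability

$$P_0(m,n,k)=\binom{m-n}{k}\Big/\binom mk\le e^{-nk/m}. \tag{3}$$

*Is the $L_1$ method at least as reliable as a blind basis, whatever the matrix?*

Let $P(A,k)$ be the fraction of $k$-sets that are correctable, and let $P^*(m,n,k)$ be its minimum over all full rank $(m\times n)$ matrices. Let $\Pi(A,p)$ be the probability that $S$ is correctable when it contains each row independently with probability $p$. If $A$ is an identity matrix followed by zero rows, then $P(A,k)=P_0$ and $\Pi(A,p)=(1-p)^n$. No general lower bound can exceed these values.

Two lower bounds are known. Kong, Qiao and Sen [11] observed that there are no $n+1$ pairwise disjoint uncorrectable sets, and connected this with the Erdős matching conjecture. Together with a theorem of Frankl [6], their observation gives $P^*=P_0$ for $m\ge(2n+1)k$. It says nothing when $m<(n+1)k$, since $n+1$ disjoint $k$-sets do not then exist. A recent zonotope inequality of Reis and Rothvoss [13] has no such restriction, and gives $\Pi(A,p)\ge(1-2p)^n$ for $p<1/2$. This is roughly the square of the blind probability. For $m\le2n$ it is less than the probability that there is no error at all.

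In the next section we remove the factor 2. It is shown there (Theorem 2.4) that, for absolute constants $C,p_0>0$,

$$\Pi(A,p)\ge\exp\big(-pn(1+Cp^{1/9})\big),\qquad 0<p\le p_0, \tag{4}$$

for every $A$, with no restriction on $m$ or $n$. This determines $\ln P^*$ asymptotically whenever $n$ and $k$ are small compared with $m$ (Corollary 2.5). We also find that every matrix with $m-n\ge\eta m$ has a correctable set of at least $c\eta^7m$ rows (Corollary 2.3).

In §3 we show that some correction term in (4) is necessary. For every $p\in(0,1)$ there are matrices with $\Pi(A,p)<(1-p)^n$ (Theorem 3.1). They come from the small triangulations of projective space of Adiprasito, Avvakumov and Karasev [1]. If the signs of the errors are also random, however, the blind bound always holds (Theorem 3.2).

Several ideas in the proofs have earlier sources. Lemma 2.1 combines the fingerprint method of Kleitman and Winston [10] with the count of shattered sets used by Alon, Hanneke, Holzman and Moran [2]. The odd map in Theorem 2.2 is related to recent logarithmic bounds on the topological index of sign matrices [7, 17]. Those bounds hold up to multiplicative factors, whereas we need the leading constant. The polytopes of [1] were used in [8] to separate VC dimension from topological index.

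## 2. Lower bounds for an arbitrary matrix

### 2.1. Correctable sets

Let $A_S$ be the submatrix with rows in $S$, and let $S^c$ be the complement of $S$. Then $S$ is correctable if and only if

$$\|A_Sw\|_1\le\|A_{S^c}w\|_1\quad\text{for all }w. \tag{5}$$

Sufficiency follows from the triangle inequality. For necessity, take $d$ equal to $Aw$ on $S$ and zero elsewhere. Subsets of correctable sets are correctable. No assumption on the shape or rank of $A$ is made in §§2.2 and 2.3.

We also use the dual description. Let

$$L=\{y\in\mathbf R^m:A^Ty=0\},\qquad Q=L\cap[-1,1]^m,$$

so that $\dim L\ge m-n$. A sign vector $\sigma\in\{0,\pm1\}^m$ is *feasible* if some $y\in Q$ agrees with $\sigma$ on its support. The optimality condition for (2) says that $w=0$ is a solution exactly when $\operatorname{sign}d$ is feasible. Thus $S$ is correctable exactly when every sign vector supported in $S$ is feasible. Feasibility is preserved when entries are replaced by zero.

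If (5) is strict for $w\ne0$, the solution of (2) is unique. For full rank $A$, almost every positive weighting of the rows makes (5) strict for all correctable sets. Indeed, if the rows in $S$ are multiplied by a common factor, then $\max_{w\ne0}\|A_Sw\|_1/\|Aw\|_1$ equals $1/2$ for at most one value of that factor. Some rule for ties is needed. For two stacked identity matrices, only the empty set satisfies (5) strictly, and this set has probability $(1-p)^{2n}$.

The two known bounds will be used in the following form. By [6], a family of $k$-subsets of an $m$-set with no $n+1$ pairwise disjoint members has at most $\binom mk-\binom{m-n}k$ members when $m\ge(2n+1)k-n$. By [11, §2.1], the sets violating (5) have no $n+1$ pairwise disjoint members. Hence

$$P^*(m,n,k)=P_0(m,n,k)\quad\text{if }m\ge(2n+1)k. \tag{6}$$

Next, let $Z_X=\sum_iX_i[-a_i,a_i]$, where the $a_i$ are the rows of $A$ and the $X_i\ge0$ are independent. For a symmetric convex body $K$, Theorem 17 of [13] states that

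$$\Pr(Z_X\subseteq K)\ge\operatorname{vol}\{u:u+Z_{\mathbf EX}\subseteq K\}/\operatorname{vol}K.$$

Work in the span of the rows, take $K=\sum_i[-a_i,a_i]$, and let $X$ be twice the indicator of $S$. The inclusion is then equivalent to (5), so

$$\Pi(A,p)\ge(1-2p)^n,\qquad p<1/2. \tag{7}$$

### 2.2. A bound depending on the number of rows

We first obtain the correct coefficient of $n$, at the cost of a small multiple of $m$. Put

$$t=-\ln(1-p),\qquad \xi=\frac p{1-p},\qquad Z=\sum_{S\text{ correctable}}\xi^{|S|},\qquad D=\frac{\ln Z}t.$$

Then $p\le t\le\xi$, $0\le D\le m$, and

$$\Pi(A,p)=(1-p)^{m-D}. \tag{8}$$

We must therefore show that $D$ is not much smaller than $m-n$. The following lemma shows that a feasible sign vector is determined, outside about $D$ coordinates, by a member of a short list.

**Lemma 2.1.** *Let $t\le\delta<1/2$ and $\alpha=t/\delta$. There is a list of at most $(2e/\alpha)^{\alpha m}$ pairs $(F,h)$, where $F$ is a set of rows and $h$ is a sign vector vanishing on $F$, such that:*

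*(a) every pair has $|F|\le D+2\delta m$;*

*(b) for every feasible $\sigma$, some pair has $h_i=\sigma_i$ for all $i\in\operatorname{supp}\sigma\setminus F$.*

**Proof:** For a sign vector $\varphi$, let $\Gamma_\varphi$ consist of the sets $S$ disjoint from $\operatorname{supp}\varphi$ such that $\varphi+\tau$ is feasible for every sign vector $\tau$ supported in $S$. This family is closed under taking subsets. Put $Z_\varphi=\sum_{S\in\Gamma_\varphi}\xi^{|S|}$. If $\varphi$ is feasible, then $1\le Z_\varphi\le Z_0=Z\le e^{tm}$.

Fix a feasible $\varphi$. For $i\notin\operatorname{supp}\varphi$ and $s=\pm1$ we have $\Gamma_{\varphi+se_i}\subseteq\Gamma_\varphi$. Call the sign $s$ *open* at $i$ if

$$Z_{\varphi+se_i}\ge(1-\delta)Z_\varphi.$$

Let $F$ be the set of $i$ at which both signs are open. Let $h$ equal $\varphi$ on $\operatorname{supp}\varphi$, equal the open sign wherever exactly one sign is open, and vanish elsewhere. Our list consists of the pairs obtained from feasible $\varphi$ with at most $\alpha m$ nonzero entries. Their number is at most $\sum_{j\le\alpha m}\binom{2m}j\le(2e/\alpha)^{\alpha m}$.

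To prove (a), draw $S\in\Gamma_\varphi$ with probability $\xi^{|S|}/Z_\varphi$. A set $U$ belongs to $\Gamma_{\varphi+e_i}\cap\Gamma_{\varphi-e_i}$ exactly when $i\notin U$ and $U\cup\{i\}\in\Gamma_\varphi$. For $i\in F$ this intersection has probability at least $1-2\delta$, and so $\Pr(i\in S)\ge\xi(1-2\delta)$. Therefore

$$\mathbf E|S|\ge t(1-2\delta)|F|. \tag{9}$$

The entropy of $S$ is $\ln Z_\varphi-\mathbf E|S|\ln\xi$. It is at least the sum over $i$ of the conditional entropies of the events $i\in S$, given $S\setminus\{i\}$. Each of these conditional probabilities is either $0$ or $p$. The sum is therefore $\mathbf E|S|\,H(p)/p$, where $H(p)=-p\ln p-(1-p)\ln(1-p)$. It follows that

$$tD\ge\ln Z_\varphi\ge\mathbf E|S|\left(\frac{H(p)}p+\ln\xi\right)=\frac tp\,\mathbf E|S|\ge\mathbf E|S|.$$

Together with (9) this gives $(1-2\delta)|F|\le D$, which proves (a).

To prove (b), start with $\varphi=0$. As long as there is an $i\in\operatorname{supp}\sigma\setminus\operatorname{supp}\varphi$ at which $\sigma_i$ is not open, add $\sigma_ie_i$ to $\varphi$. The vector $\varphi$ remains feasible, and each step multiplies $Z_\varphi$ by less than $e^{-\delta}$. There are thus at most $tm/\delta=\alpha m$ steps. At the end, each entry of $\sigma$ in its support is either part of $\varphi$ or open. The pair belonging to this $\varphi$ satisfies (b). □

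We now use the list to map the unit sphere of $L$ into a space of dimension about $D$. We need the $M^*$ bound [16, Theorem 9.4.2]. If $K\subset\mathbf R^m$ is bounded, $G$ is an $(r\times m)$ standard Gaussian matrix, and $\gamma$ is a standard Gaussian vector, then

$$\mathbf E\operatorname{diam}(K\cap\ker G)\le\frac{C_0}{\sqrt r}\,\mathbf E\sup_{u\in K}\gamma^Tu, \tag{10}$$

where $C_0$ is an absolute constant. If $K$ is the convex hull of $N$ sign vectors, the last expectation is at most $\sqrt{2m\ln N}$.

**Theorem 2.2.** *There is an absolute constant $p_1>0$ such that, for $0<p\le p_1$ and every $(m\times n)$ matrix $A$,*

$$\Pi(A,p)\ge(1-p)^{\,n+5p^{2/9}m}. \tag{11}$$

**Proof:** Let $\delta=p^{2/9}$. By (8), it suffices to prove

$$m-n\le D+5\delta m. \tag{12}$$

We may assume $m>n$. Replacing $A$ by a block diagonal matrix with $J$ copies of $A$ multiplies each of $m$, $n$ and $D$ by $J$. We may therefore also assume that $m$ is as large as we wish in terms of $p$. In particular, $\delta m\ge2$.

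Let $\mathcal H$ consist of the vectors $\pm h$ from Lemma 2.1, and let $K$ be their convex hull. Since $\alpha=t/\delta$, for large $m$ we have

$$\ln|\mathcal H|\le\ln2+\alpha m\ln(2e/\alpha)=O\big(p^{7/9}\ln(1/p)\big)m.$$

As $\delta^3=p^{6/9}$, this is less than $\delta^3m/(2C_0^2)$ when $p_1$ is small enough. By (10), there is a matrix $G$ with $r=\lceil\delta m\rceil$ rows such that

$$Gu\ne0\quad\text{whenever }u\in K\text{ and }\|u\|_2\ge\delta\sqrt m. \tag{13}$$

Put $\ell=\lceil D+3\delta m\rceil$. If $\ell\ge m$, then (12) holds, so assume $\ell<m$. Let $V$ be an $(\ell\times m)$ matrix in which every $\ell$ columns are linearly independent.

There are finitely many infeasible sign vectors, and $Q$ is compact. Hence there is an $\varepsilon\in(0,1)$ such that each infeasible $\sigma$ satisfies $\min_{i\in\operatorname{supp}\sigma}\sigma_iy_i\le1-\varepsilon$ for all $y\in Q$. For $y\in L$ with $\|y\|_\infty=1$, let $\mu(y)$ be the $(\ell+1)$st largest of the numbers $|y_i|$. Writing $a_+=\max(a,0)$, define

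$$
\begin{aligned}
g_i(y)&=\operatorname{sign}(y_i)\,(|y_i|-\mu(y))_+,\\
\nu_i(y)&=\operatorname{sign}(y_i)\,(|y_i|-1+\varepsilon)_+/\varepsilon,\\
u(y)&=\sum_{h\in\mathcal H}\big(h^T\nu(y)-\delta m\big)_+\,h.
\end{aligned}
$$

These three maps are continuous and odd; for $u$ this uses $\mathcal H=-\mathcal H$. By the choice of $\varepsilon$, the sign vector of $\nu(y)$ is feasible.

We claim that the map

$$y\longmapsto\big(Vg(y),\,Gu(y)\big)\in\mathbf R^{\ell+r} \tag{14}$$

has no zero. The vector $g(y)$ has at most $\ell$ nonzero entries, so $Vg(y)=0$ implies $g(y)=0$. In that case $\mu(y)=1$, and at least $\ell+1$ entries of $\nu(y)$ are $\pm1$. Take the pair $(F,h)$ that Lemma 2.1 provides for the sign vector of $\nu(y)$. Then

$$h^T\nu(y)=\sum_{i\notin F}|\nu_i(y)|\ge\ell+1-|F|>\delta m.$$

The coefficients defining $u(y)$ are thus not all zero. Dividing by their sum gives a vector $\bar u\in K$ with $\bar u^T\nu(y)>\delta m$. Since $\|\nu(y)\|_2\le\sqrt m$, we get $\|\bar u\|_2>\delta\sqrt m$. Then $Gu(y)\ne0$ by (13), which proves the claim.

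The domain of (14) is a sphere of dimension $\dim L-1$. The Borsuk–Ulam theorem now gives

$$m-n\le\dim L\le\ell+r\le D+4\delta m+2,$$

and (12) follows. □

Unlike (7), this bound is informative when $m$ is only slightly larger than $n$.

**Corollary 2.3.** *There is an absolute constant $c>0$ such that, for $0<\eta<1$, every $(m\times n)$ matrix with $m-n\ge\eta m$ has a correctable set of at least $c\eta^7m$ rows.*

**Proof:** Take $p=c_1\eta^{9/2}$, with $c_1$ so small that $p\le\min(p_1,1/2)$ and $5p^{2/9}\le\eta/2$. By (12), $Z\ge e^{p\eta m/2}$. Suppose that no correctable set has more than $\kappa m$ rows, where $\kappa=c_2\eta^2\xi$ and $c_2<1$. Then

$$Z\le\sum_{j\le\kappa m}\binom mj\xi^j\le(e\xi/\kappa)^{\kappa m}\le\exp\Big(2c_2p\eta^2m\ln\frac e{c_2\eta^2}\Big).$$

This is a contradiction when $c_2$ is a sufficiently small absolute constant. Finally, $\kappa\ge c_1c_2\eta^7$. □

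Geometrically, every central section of the $m$-cube of dimension at least $\eta m$ projects onto the entire cube in some $c\eta^7m$ or more of the coordinates.

### 2.3. Removing the dependence on the number of rows

The term involving $m$ in (11) is too large when $m$ is much greater than $n$. To remove it, we set aside a small random fraction $\theta$ of the rows as an error-free reserve. We show that the reserve outweighs the errors outside a set of $O(n/\theta)$ rows, and we apply Theorem 2.2 to that set. The construction must leave the errors within that set conditionally independent.

We use the standard bound for the relative entropy of two Bernoulli distributions,

$$a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}\ge\frac{(a-b)^2}{2\max(a,b)}. \tag{15}$$

**Theorem 2.4.** *There are absolute constants $C,p_0>0$ such that, for $0<p\le p_0$ and every $(m\times n)$ matrix $A$,*

$$\Pi(A,p)\ge\exp\big(-pn(1+Cp^{1/9})\big).$$

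**Proof:** Put $\theta=p^{1/9}$ and $p'=p/(1-2\theta)$. Choose $p_0$ so small that $\theta\le1/4$, $8p\le\theta$ and $p'\le p_1$.

Label the rows independently. Each row is placed in a set $T$ with probability $2p$, in a disjoint set $R$ with probability $\theta$, and otherwise in neither. Let $\mathcal E$ be the event

$$\|A_Tw\|_1\le\|A_Rw\|_1\quad\text{for all }w. \tag{16}$$

Given $T\cup R$, each of its rows belongs to $T$ independently with probability $2p/(2p+\theta)$. Applying (7) to $A_{T\cup R}$ gives

$$\Pr(\mathcal E)\ge(1-4p/\theta)^n\ge e^{-8pn/\theta}.$$

From now on, draw the labels from their conditional distribution given $\mathcal E$. Its relative entropy with respect to the original distribution is $-\ln\Pr(\mathcal E)\le8pn/\theta$.

Let $q_i$ and $\theta_i$ be the probabilities that $i\in T$ and that $i\in R$, given the labels of rows $1,\dots,i-1$. Define

$$X=\{i:\theta_i>2\theta\},\qquad Y=\{i\notin X:q_i<p\}.$$

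By the chain rule, the relative entropy is the expected sum of the conditional relative entropies of the individual labels. Merging two of the three labels does not increase relative entropy. Hence, by (15), each row in $X$ contributes at least $\theta/4$ and each row in $Y$ contributes at least $p/4$. It follows that

$$\mathbf E|X|\le32pn/\theta^2,\qquad \mathbf E|Y|\le32n/\theta. \tag{17}$$

Put $B=Y\setminus R$. Given all the labels, form a set $S$ by including each row $i$ independently with probability

$$
\begin{cases}
p,& i\in X,\\
p/(1-\theta_i),& i\in B,\\
p/q_i,& i\in T\setminus(X\cup Y),\\
0,&\text{otherwise.}
\end{cases}
$$

These numbers are at most $1$, and those for $i\in B$ are at most $p'$.

The decision for row $i$ uses only the first $i$ labels and an independent coin. The first $i-1$ labels determine whether $i$ lies in $X$, in $Y$, or in neither. In each of these three cases, averaging over the label of row $i$ shows that $i\in S$ with probability exactly $p$, given all earlier labels and decisions. Thus, unconditionally, $S$ contains the rows independently with probability $p$.

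Suppose that $S\cap X=\emptyset$ and that $S\cap B$ is correctable for the matrix $A_B$. Then $S\subseteq B\cup T$, and the sets $B\setminus S$ and $R$ are disjoint subsets of $S^c$. By (16),

$$\|A_Sw\|_1\le\|A_{S\cap B}w\|_1+\|A_Tw\|_1\le\|A_{B\setminus S}w\|_1+\|A_Rw\|_1\le\|A_{S^c}w\|_1$$

for all $w$. So $S$ is correctable for $A$.

Given the labels, the two assumptions just made are independent events. The first has probability $(1-p)^{|X|}$. The second has probability at least $\Pi(A_B,p')$, because subsets of correctable sets are correctable. Theorem 2.2, Jensen's inequality and (17) therefore give

$$
\begin{aligned}
\Pi(A,p)&\ge\mathbf E\,(1-p')^{\,n+5(p')^{2/9}|Y|+|X|}\\
&\ge(1-p')^{\,n\left(1+160(p')^{2/9}/\theta+32p/\theta^2\right)}.
\end{aligned}
$$

The last exponent is $n(1+O(\theta))$, and $-\ln(1-p')=p(1+O(\theta))$. □

### 2.4. The number of measurements

We now return to a fixed number $k$ of errors.

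**Corollary 2.5.** *For every $\varepsilon\in(0,1]$ there is a $c>0$ such that, whenever $1\le n,k\le cm$,*

$$e^{-(1+\varepsilon)nk/m}\le P^*(m,n,k)\le e^{-nk/m}. \tag{18}$$

*In particular, for fixed $P\in(0,1)$, the least $m$ with $P^*(m,n,k)\ge P$ is $(1+o(1))\,nk/\ln(1/P)$ as $n,k\to\infty$.*

**Proof:** The upper bound holds for all $m$, by $P^*\le P_0$ and (3). Put $\lambda=nk/m$. If $m\ge(2n+1)k$, then (6) gives

$$P^*=\prod_{j=0}^{k-1}\Big(1-\frac n{m-j}\Big)\ge\exp\Big(-\frac{nk}{m-n-k}\Big)\ge e^{-\lambda/(1-2c)},$$

which suffices for small $c$.

Otherwise $\lambda>1/3$. Put $\beta=\varepsilon/4$ and $p=(1+\beta)k/m$. For small $c$, Theorem 2.4 gives $\Pi(A,p)\ge e^{-(1+\varepsilon/2)\lambda}$. The fraction $P(A,j)$ is nonincreasing in $j$, so $\Pi(A,p)\le P(A,k)+\Pr(|S|<k)$. By Chernoff's inequality and $k\ge\lambda/c$,

$$P(A,k)\ge e^{-(1+\varepsilon/2)\lambda}-e^{-\beta^2\lambda/(4c)}.$$

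For small $c$, this is at least $e^{-(1+\varepsilon)\lambda}$ for all $\lambda\ge1/3$.

For the last assertion, the upper bound forces $m\ge nk/\ln(1/P)$. The lower bound applies to $m=\lceil(1+\varepsilon)nk/\ln(1/P)\rceil$ once $n$ and $k$ are large. □

A rule valid for every matrix thus involves the product of $n$ and $k$, while the empirical rule of [14] is additive. For $n=40$, $k=10$ and $P=0.995$, that rule gives $m=82$. The worst matrix, by (6), needs about $80{,}000$ rows.

## 3. Exact comparison with a blind basis

### 3.1. Matrices for which the $L_1$ method is worse

In view of (6) and (18), one might expect that $P^*=P_0$ whenever $n/m$ and $k/m$ are small. We now show that this is false.

By [1, Theorem 2.1], for all large $r$ there is a centrally symmetric $r$-dimensional polytope with vertices $\pm v_1,\dots,\pm v_m$ that has the following two properties:

(i) $\ln m\le\sqrt r\ln r$;

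(ii) for each vertex $v$, every facet containing $v$ is disjoint from every facet containing $-v$.

The cross-polytope does not satisfy (ii), so $m>r$.

**Theorem 3.1.** *For every $p\in(0,1)$ there is a full rank $(m\times n)$ matrix $A$ with*

$$\Pi(A,p)\le\tfrac12(1-p)^n. \tag{19}$$

*For $p\le1/2$ one can take $m\le\exp(Cp^{-1}\ln^2(1/p))$, where $C$ is an absolute constant. Moreover, for the same $n$ and all sufficiently large $M$,*

$$P^*(M,n,\lfloor pM\rfloor)<P_0(M,n,\lfloor pM\rfloor).$$

**Proof:** Let $W$ be the $(r\times m)$ matrix with columns $v_i$. Let the $n=m-r$ columns of $A$ be a basis of $\ker W$. Then $L$ consists of the vectors $y$ with $y_i=v_i^Tz$ for some $z\in\mathbf R^r$.

Suppose that a pair $\{i,j\}$ is correctable. Feasibility of $e_i+e_j$ gives a supporting hyperplane $\{v:v^Tz=1\}$ that contains $v_i$ and $v_j$. These two vertices therefore lie on a common facet. Similarly, feasibility of $-e_i+e_j$ places $-v_i$ and $v_j$ on a common facet. The two facets meet at $v_j$, contrary to (ii).

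Correctable sets thus have at most one element, and

$$\Pi(A,p)\le(1-p)^m+mp(1-p)^{m-1}\le(1-p)^n\,m(1-p)^{r-1}.$$

By (i), $m(1-p)^{r-1}\le\exp(\sqrt r\ln r-p(r-1))$, which is at most $1/2$ for large $r$. For $p\le1/2$ it suffices to take $r=\lceil C_1p^{-2}\ln^2(1/p)\rceil$ with a large constant $C_1$. This gives the stated bound on $m$.

Finally, append zero rows to obtain a matrix $A'$ with $M$ rows. As $M\to\infty$, we have $P(A',\lfloor pM\rfloor)\to\Pi(A,p)$, while $P_0(M,n,\lfloor pM\rfloor)\to(1-p)^n$. □

Taking $J$ diagonal copies of $A$ replaces the factor $1/2$ in (19) by $2^{-J}$. A violation of (5) survives small perturbations, so the example may also be chosen with every $n$ rows linearly independent.

The two main results can be stated together. Let $\rho(p)$ be the infimum of $\Pi(A,p)^{1/n}$ over all matrices. For all sufficiently small $p>0$, Theorems 2.4 and 3.1 give

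$$\exp\big(-Cp^{-1}\ln^2(1/p)\big)\le(1-p)-\rho(p)\le Cp^{10/9},$$

with an absolute constant $C$. We have not determined the order of this difference, and we do not expect the exponent $10/9$ to be optimal.

### 3.2. Errors with random or prescribed signs

Theorem 3.1 allows the signs of the errors to depend on the whole set of their locations. The experiments in [14] correspond instead to random signs. In that setting the comparison follows from a classical result.

Part (a) below is Stanley's theorem [15], translated by the correspondence between recovery and faces of polytopes [5]. Its case $k=m-n$ was noted for generic matrices in [12], as a consequence of [3].

**Theorem 3.2.** *Let $A$ be any $(m\times n)$ matrix with $m>n$.*

*(a) If $k$ errors have uniformly random locations and independent uniform signs, then $w=0$ solves (2) with probability at least $P_0(m,n,k)$.*

*(b) Fix any vector in $\mathbf R^m$, and form $d$ by retaining each of its entries independently with probability $p<1/2$. Then $w=0$ solves (2) with probability at least $(1-2p)^{n/2}$.*

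**Proof:** Put $r=m-n$. Passing to a subspace of $L$ can only remove feasible sign vectors, so assume $\dim L=r$.

For generic $L$, the polar of $Q$ is a centrally symmetric simplicial $r$-polytope. Each of its faces with $k$ vertices gives a different feasible sign vector with $k$ nonzero entries. By [15], such a polytope has at least $2^k\binom rk$ of these faces. Feasibility is preserved under limits of subspaces, so the same lower bound holds for every $L$. Dividing by $2^k\binom mk$ proves (a).

For (b), change the signs of rows so that the fixed vector is nonnegative. Let $\pi$ be the probability that the indicator vector of a set containing each row independently with probability $p$ is feasible. The probability in (b) is at least $\pi$.

Let $\sigma$ have independent entries, equal to each of $\pm1$ with probability $p$ and zero otherwise. Averaging (a) over $k$ shows that $\sigma$ is feasible with probability at least $(1-2p)^n$. If $\sigma$ is feasible, so are the indicator vectors of its positive entries and of its negative entries. Each of these two events has probability $\pi$. The first is decreasing in $\sigma$ and the second is increasing. Harris's inequality [9] therefore gives $\pi^2\ge(1-2p)^n$. □

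We do not know whether the bound in (b) can be raised to $(1-p)^n$ for all $p\le1/2$.
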